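# Optimal Weight-Independent Initialization for Weighted Myriad Computation by Fixed Point Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed point search computes the weighted myriad of $N$ samples by iterating a mapping from several initial values and keeping the best result. The usual initial values depend on the samples alone. This paper asks how accurate such a search can be when its initial values must serve every choice of non-negative weights and linearity parameter. Accuracy is measured by the excess of the objective function over its global minimum.

For every $N\ge 8$ and all $m$ above an absolute constant, the optimal worst-case excess with $mN$ initial values and $L$ iterations is shown to be
$$\frac{1}{(L+1)m^{2}}+\frac{1}{m^{6}}$$
up to absolute constant factors. The upper bound is attained by an explicit set and does not depend on the window size or on the spacing of the samples. In particular, $O(N/\sqrt{\epsilon})$ points, fixed before the weights are known, always include a point within $\epsilon$ of the minimum value. Unlimited iteration reduces the required number of points to order $N\epsilon^{-1/6}$, and no further. By contrast, starting from the input samples can leave an excess proportional to $N$, however many iterations are used.

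## 1 Introduction

Weighted myriad filters are robust location estimators designed for impulsive noise [1, 2]. Their output minimizes a Cauchy negative log-likelihood, which may have many local minima. Kalluri and Arce [1] proposed a generic method for this minimization: choose a set of initial values, apply $L$ fixed point iterations to each, and return the best result. They considered two sets, a fine sampling of the input range and the input samples themselves. Neither set uses the weights or the linearity parameter $K$.

For the weighted median, the samples are a perfect choice, because the output is one of them whatever the weights may be. This suggests a question about the weighted myriad. *How many points, chosen from the samples alone, are needed to serve all weights and all $K$, and how much do the iterations reduce this number?*

We know of no earlier answer. Laus, Pierre and Steidl [3] completed the convergence analysis of the iteration for samples with a common scale. They observed that starting from the best sample carries no global guarantee, although it succeeded in all their experiments [3, Remark 4.5]. Branch-and-bound search [4] and polynomial methods [5] work on one given objective function at a time.

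Candidate sets that serve many objective functions at once are known in computational geometry. Matoušek's approximate centroid sets [6] do this for least squares, with a relative error. Shenmaier [7] constructs, for fixed $\eta>0$ and fixed dimension, $O(N)$ points such that any point can be replaced by one of them without increasing any distance to a sample by more than a factor $1+\eta$. For the myriad objective, this bounds the error by $2N\log(1+\eta)$, which grows with $N$. Our task is to obtain an error independent of $N$ from a set that is still of linear size.

We determine the optimal worst-case error up to absolute constants, jointly in the window size, the number of initial values and the number of iterations. Table 1 summarizes the results.

| Initial values | Number | Iterations | Worst-case excess in the objective |
|---|---|---|---|
| Input samples ($N$ even and large) | $N$ | any | $\Theta(N)$ |
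| Best weight-independent set | $mN$ | $0$ | $\Theta(m^{-2})$ |
| Best weight-independent set | $mN$ | $L$ | $\Theta\big((L+1)^{-1}m^{-2}+m^{-6}\big)$ |
| Best weight-independent set | $mN$ | unlimited | $\Theta(m^{-6})$ |

Table 1: Worst case over samples, non-negative weights and $K$. The last three rows assume $N\ge8$ and $m$ above an absolute constant.

The upper bound has two ingredients. The first is a grid of $O(N)$ points that controls the curvature of the objective at every global minimizer, for all weights. Geometrically graded grids, and their attachment to groups of $k$ points, are familiar from proximity search [8, 9]. The curvature estimate is the new step. The second ingredient shows that the iteration makes steady progress from at least one side of a global minimizer, until the excess is of sixth order. The lower bound comes from perturbing the objective $\log(1+\theta^{16})$.

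Section 2 defines the loss of a search and collects three basic properties. Section 3 develops the two ingredients. Section 4 gives the algorithm and the matching bounds, and Section 5 contains examples. The two longer proofs are in the appendices.

## 2 The Weighted Myriad and the Search Loss

Let $x_1\le\dots\le x_N$ be the sorted samples. Let $w_i\ge0$ be weights, not all zero, and let $K>0$. Put $S_i=K/\sqrt{w_i}\in(0,\infty]$. A *weighted myriad* $\hat\theta$ is any global minimizer of
$$Q(\theta)=\sum_{i=1}^N\log\left[1+\frac{(x_i-\theta)^2}{S_i^2}\right].$$
It lies in $[x_1,x_N]$. Define
$$h_i(\theta)=\frac{1}{S_i^2+(x_i-\theta)^2},\qquad H(\theta)=\sum_i h_i(\theta).$$
The fixed point mapping of [1] is
$$T(\theta)=\frac{\sum_i h_i(\theta)x_i}{H(\theta)}=\theta-\frac{Q'(\theta)}{2H(\theta)}. \tag{1}$$
It takes values in $[x_1,x_N]$, and it commutes with affine changes of the coordinate when the $S_i$ are rescaled accordingly.

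For a finite non-empty set $\mathcal C$ of initial values, define the *loss* after $L$ iterations by
$$\Delta_L(\mathcal C)=\min_{\sigma\in\mathcal C}Q\big(T^{(L)}(\sigma)\big)-Q(\hat\theta). \tag{2}$$
A loss of $\epsilon$ means that the likelihood of the output is $e^{-\epsilon}$ times the maximum. We measure the objective rather than the distance to $\hat\theta$ because distant minima can be tied. By part (a) below, $\Delta_L$ is non-increasing in $L$. We write $\Delta_\infty$ for its limit, with the convention $1/(L+1)=0$ for $L=\infty$.

Throughout, $C,C_1,\dots$ are positive absolute constants, and $C$ may change from line to line.

**Proposition 2.1** *The following statements hold.*

*(a) $Q(T(\theta))\le Q(\theta)$ for all $\theta$, and*
$$Q(\sigma)-Q(\hat\theta)\le H(\hat\theta)(\sigma-\hat\theta)^2\quad\text{for all }\sigma. \tag{3}$$

*(b) Suppose that $Q'(\theta^*)=0$ and that no sample lies strictly between $\theta^*$ and $\theta$. Then $T(\theta)\ge\theta^*$ if $\theta\ge\theta^*$, and $T(\theta)\le\theta^*$ if $\theta\le\theta^*$.*

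*(c) Suppose that $\hat\theta=0$ and $|x_i|\ge a>0$ for all $i$. Write $h_i=h_i(0)$. For every index set $A$ and every $t>0$,*
$$\Big|\sum_{i\in A}h_ix_i\Big|\le\frac t2\sum_{i\notin A}h_i+\frac{|A|}{\sqrt{ta}}. \tag{4}$$

**Proof:** For every $\theta$ and $\tau$,
$$Q(\theta+\tau)-Q(\theta)=\sum_i\log\Big[1+h_i(\theta)\big(\tau^2-2\tau(x_i-\theta)\big)\Big]. \tag{5}$$

(a) Since $\log(1+y)\le y$, the right side of (5) is at most $\tau Q'(\theta)+\tau^2H(\theta)$. Both claims follow. This is the quadratic comparison used in [1], which goes back to [10].

(b) Take $\theta^*=0\le\theta$. We have $h_i(\theta)\le h_i(0)$ when $x_i\le0$, and $h_i(\theta)\ge h_i(0)$ when $x_i\ge\theta$. Hence $\sum h_i(\theta)x_i\ge\sum h_i(0)x_i=0$. The other case is symmetric.

(c) Put $E=\sum_{i\in A}h_ix_i$, so that $\sum_{i\notin A}h_ix_i=-E$. Apply (5) at $\theta=0$ with $\tau=\pm t$, choosing the sign so that $\tau E\le 0$. Since $h_i\le x_i^{-2}$, each term with $i\in A$ is at most
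$$2\log(1+t/|x_i|)\le2\sqrt{t/a}.$$
The other terms sum to at most $t^2\sum_{i\notin A}h_i-2t|E|$. The total is non-negative because $0$ is a global minimizer. This gives (4). ∎

## 3 Localization of the Weighted Myriad

By (3), the natural length scale at $\hat\theta$ is $H(\hat\theta)^{-1/2}$. We first construct a grid that resolves this scale without knowing the weights. We then study the iteration on this scale.

### 3.1 A Grid Built from the Samples

Append copies of $x_N$ with zero weight until the number of samples is $2^r+1$ for some $r\ge1$. This at most triples their number and changes neither $Q$ nor $T$.

For $0\le s\le r$, the *blocks of level $s$* are the index sets
$$\{k2^s+1,\dots,(k+1)2^s+1\},\qquad 0\le k<2^{r-s}.$$
The *endpoints* of a block are its first and last samples. Its *length* $D$ is the distance between them. Put
$$R_s=2^{3s/4},\qquad M_s=\lfloor R_s\rfloor+1.$$
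For each block of level $s$ and each of its endpoints $u$, form the arithmetic progressions
$$\Big\{u+\nu\,\frac{2^{-j}D}{M_s}:\ \nu\in\mathbb Z,\ |\nu|\le2M_s\Big\},\qquad j=0,1,\dots,3s+4. \tag{6}$$
Let $G$ consist of all these points that lie in $[x_1,x_N]$. It contains every sample, and
$$|G|\le\sum_{s=0}^r2\cdot2^{r-s}(3s+5)(4M_s+1)\le C_0N, \tag{7}$$
because $\sum_s(s+1)2^{-s/4}$ converges. The open intervals between consecutive points of $G$ are called *cells*.

**Theorem 3.1** *For any weights and any $K$, let $\hat\theta$ be a weighted myriad. If $\hat\theta$ lies in a cell of length $\ell$, at distance $a$ from the nearer end of that cell, then*
$$H(\hat\theta)\le C\,\ell^{-1/2}a^{-3/2}. \tag{8}$$

**Proof:** See Appendix A.

**Remark** The proof treats $h_i(\hat\theta)(x_i-\hat\theta)$ as a force exerted by sample $i$. These forces sum to zero. A group of samples close to $\hat\theta$ can therefore make $H$ large only if other samples pull strongly in the opposite direction. The grid controls the pull from nearby samples. Inequality (4), which uses global minimality, controls the pull from distant ones.

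### 3.2 Iterations near the Weighted Myriad

However closely an initial value approaches $\hat\theta$, there may be a local maximum between them. The next theorem shows that if both sides of $\hat\theta$ are obstructed, very little is lost.

**Theorem 3.2** *Let $\sigma_-<\sigma_+$ satisfy $\sigma_-\le\hat\theta\le\sigma_+$, with no sample in $(\sigma_-,\sigma_+)$. Suppose that*
$$\delta=(\sigma_+-\sigma_-)\sqrt{H(\hat\theta)}\le\tfrac18 .$$
*Then, for $0\le L\le\infty$,*
$$\Delta_L(\{\sigma_-,\sigma_+\})\le\max\Big\{\frac{16\,\delta^2}{L+1},\ 1034\,\delta^6\Big\}.$$

**Proof:** Normalize so that $\hat\theta=0$ and $H(0)=1$. For the samples of positive weight put $z_i=x_i+\mathrm iS_i$. Then $\sum|z_i|^{-2}=1$, so $|z_i|\ge1$. Consequently
$$f(u)=Q(u)-Q(0)=\sum_i\log|1-u/z_i|^2=\sum_{k\ge2}f_ku^k,\qquad |f_k|\le 2/k,$$
for $|u|<1$. Let $g(u)=\sum_{k\ge6}f_ku^k$. For $|u|\le\frac12$ we have
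$$|g(u)|\le u^6,\qquad |ug'(u)|\le4u^6,\qquad H(u)\le4. \tag{9}$$

Consider the polynomial
$$A(u)=f_2+f_3u+f_4u^2+f_5u^3+512\,\delta^4 .$$
Since $f\ge0$, (9) gives $A(u)\ge512\delta^4-u^4>0$ on $[-4\delta,4\delta]$. Thus every real root of $A$ has modulus greater than $4\delta$.

As $A$ has degree at most three, it has at most one pair of non-real roots. After a reflection, we may assume that this pair, if present, has non-positive real part. For $0\le u\le\delta$, the quantity $\operatorname{Re}\,[u/(u-\zeta)]$ is then non-negative at each non-real root $\zeta$, and at least $-1/3$ at each real root. Summing over the roots gives $uA'(u)/A(u)\ge-1$.

Since $f=u^2A-512\delta^4u^2+g$, it follows that
$$uf'(u)-f(u)=u^2(A+uA')-512\delta^4u^2+ug'-g\ge-517\,\delta^6,\qquad 0\le u\le\delta. \tag{10}$$

Now suppose that $u\in[0,\sigma_+]$ and $f(u)>1034\delta^6$. By (10), $f'(u)\ge f(u)/(2\delta)$. Using (1), (9) and Proposition 2.1(b), we obtain
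$$0\le T(u)\le u-\frac{f(u)}{16\,\delta}. \tag{11}$$

Let $L$ be finite, and put $u_t=T^{(t)}(\sigma_+)$ and $e=f(u_L)$. If $e>1034\delta^6$, then $f(u_t)\ge e$ for all $t\le L$. By induction, (11) applies to each of $u_0,\dots,u_L$. Therefore
$$0\le u_{L+1}\le\delta-\frac{(L+1)e}{16\,\delta},$$
so $e\le16\delta^2/(L+1)$. The case $L=\infty$ follows by taking the limit. ∎

**Remark** Inequality (10) is a one-sided, approximate form of the weak quasi-convexity condition of [11], from which a rate of $1/L$ is standard. The exponent six arises because a cubic cannot have non-real roots on both sides of the imaginary axis. A quartic can, and Theorem 4.2 shows that the exponent cannot be improved.

## 4 Fixed Point Search with Optimal Initial Values

Grading the cells of $G$ toward their ends absorbs the singularity in (8). This leads to the following algorithm, with an integer parameter $n\ge1$.

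**Weight-Independent Fixed Point Search**

**Step 1:** Construct the grid $G$ from the samples.

**Step 2:** For each cell $(u,v)$, add to $G$ the points
$$u+\frac{v-u}{2}\Big(\frac jn\Big)^{12},\qquad v-\frac{v-u}{2}\Big(\frac jn\Big)^{12},\qquad j=1,\dots,n.$$
Call the resulting set $\mathcal C_n$.

**Step 3:** Given the weights and $K$, apply $T$ to each point of $\mathcal C_n$ a total of $L$ times. Return the result with the smallest value of $Q$.

By (7), $|\mathcal C_n|\le2C_0nN$.

**Theorem 4.1** *There are absolute constants $m_0$ and $C$ with the following property. Let $m\ge m_0$ and $n=\lfloor m/(2C_0)\rfloor$. For every $N$ and every sample vector, the set $\mathcal C_n$ has at most $mN$ points, and*
$$\Delta_L(\mathcal C_n)\le C\left[\frac1{(L+1)m^2}+\frac1{m^6}\right]$$
*simultaneously for all weights, all $K>0$ and all $0\le L\le\infty$.*

**Proof:** If $\hat\theta\in G$, the loss is zero. Otherwise, in the notation of Theorem 3.1, write $a=\frac\ell2\tau^{12}$ with $0<\tau\le1$. Then (8) becomes
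$$H(\hat\theta)\le C\ell^{-2}\tau^{-18}.$$

**Case I** ($\tau\le1/n$): By (3), the nearer end of the cell has loss at most
$$H(\hat\theta)a^2\le C\tau^6\le Cn^{-6}.$$
Iteration does not increase this loss.

**Case II** ($\tau>1/n$): Choose $j\ge1$ with $j/n<\tau\le(j+1)/n$. Then $(j+1)/n\le2\tau$. Hence $\hat\theta$ lies between consecutive points $\sigma_\pm$ of $\mathcal C_n$ with
$$\sigma_+-\sigma_-\le6\ell(2\tau)^{11}/n.$$
It follows that
$$\delta=(\sigma_+-\sigma_-)\sqrt{H(\hat\theta)}\le C\tau^2/n\le C/n.$$
For large enough $m_0$, this is at most $1/8$. No sample lies between $\sigma_-$ and $\sigma_+$, so Theorem 3.2 applies.

Since $n$ is comparable to $m$, the two cases prove the theorem. ∎

No other weight-independent set does better in the worst case, even if it is chosen with knowledge of $L$.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. For every $N\ge8$ there is a sample vector such that, for every $m\ge1$, every $0\le L\le\infty$ and every non-empty $\mathcal C\subset\mathbb R$ with $|\mathcal C|\le mN$, some non-negative weights give, with $K=1$,*
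$$\Delta_L(\mathcal C)\ge c\left[\frac1{(L+1)m^2}+\frac1{m^6}\right].$$

**Proof:** See Appendix B.

Solving the two bounds for $m$ answers the question of Section 1.

**Corollary 4.2.1** *Let $N\ge8$ and $0\le L\le\infty$, and let $\epsilon>0$ be below an absolute constant. In the worst case over sample vectors, the least number of initial values that guarantees $\Delta_L\le\epsilon$ for all weights and all $K$ is*
$$\Theta\left(N\max\Big\{\frac1{\sqrt{(L+1)\epsilon}},\ \frac1{\epsilon^{1/6}}\Big\}\right),$$
*with absolute implied constants.*

**Remarks** (i) For $L=0$, the corollary says that the weighted myriad is, up to loss $\epsilon$, a selection filter on $\Theta(N/\sqrt\epsilon)$ points determined by the samples.

(ii) For the samples of Theorem 4.2, no finite set of initial values makes the search exact for all weights, even with unlimited iteration.

(iii) Algorithm II of [1] selects the best initial value and iterates only that one. Applied to any set $\mathcal C$, this rule has loss between $\Delta_L(\mathcal C)$ and $\Delta_0(\mathcal C)$. On $\mathcal C_n$, its loss is therefore $O(m^{-2})$.

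**Computational Complexity:**

Steps 1 and 2 take $O(N\log N+mN)$ arithmetic operations and comparisons. Their output can be shared by all filters applied to the same window, for example in a filter bank or a search over $K$.

For finite $L$, Step 3 performs $|\mathcal C|(L+1)$ evaluations of $T$ or $Q$, each costing $O(N)$ operations. By Corollary 4.2.1, a worst-case guarantee of $\epsilon$ from any weight-independent set requires at least a constant times $N\sqrt{(L+1)/\epsilon}$ such evaluations. Thus, when every initial value is iterated equally often, $L=0$ minimizes the worst-case number of evaluations up to a constant factor.

What iteration saves is initial values. Their number falls from order $N\epsilon^{-1/2}$ to order $N\epsilon^{-1/6}$, and the full saving is reached when $L$ is of order $\epsilon^{-2/3}$.

## 5 Examples

The first two examples compare $\mathcal C_n$ with simpler choices. The third applies the same set to other estimators.

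**Example 1 (the input samples):**

Let $\mathcal C=\{x_1,\dots,x_N\}$, as in Algorithm I of [1]. Applying (3) to the sample nearest to $\hat\theta$ gives $\Delta_L\le N$. This order is attained for every $L$.

Let $N=2k+2\ge4$ and $\eta=1/N$. At each of $\pm1$, place $k$ samples with $S_i^2=2$ and one sample with $S_i=\eta$. Up to an additive constant,
$$Q(\theta)=k\log(\theta^4+2\theta^2+9)+\log\big[(1-\theta)^2+\eta^2\big]+\log\big[(1+\theta)^2+\eta^2\big].$$
We have $Q'(1)>0$ and $Q'(1-\eta)\le 8k/9-N+2<0$. So there is a critical point $\theta^*\in(1-\eta,1)$. By Proposition 2.1(b), the iterates starting at $1$ remain in $[\theta^*,1]$. On that interval,
$$Q(\theta)-Q(0)\ge k\log\frac{12-8\eta}{9}+2\log\eta-2\log(1+\eta^2).$$
The iterates starting at $-1$ behave symmetrically. Hence, for $0\le L\le\infty$,
$$\Delta_L(\{x_i\})\ge\frac N2\log\frac43-2\log N-1.$$
Both algorithms of [1] can therefore miss the maximum likelihood by a factor exponential in $N$.

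**Example 2 (equal subdivision of every gap):**

Suppose that $\hat\theta$ lies between consecutive samples $u<v$. Then $\sum_i h_i(\hat\theta)(x_i-u)(x_i-v)\ge0$. Expanding about $\hat\theta$ and using $Q'(\hat\theta)=0$ gives
$$H(\hat\theta)\le\frac{N}{(\hat\theta-u)(v-\hat\theta)}.$$
For an integer $m$, place in each gap the Chebyshev points $u+(v-u)\sin^2(j\pi/2m)$, $0\le j\le m$. One of them is within $(\pi/m)\sqrt{(\hat\theta-u)(v-\hat\theta)}$ of $\hat\theta$. By (3), the loss is at most $\pi^2N/m^2$.

This simple rule guarantees loss $\epsilon$ with $O(N^{3/2}/\sqrt\epsilon)$ points, and its constant is much smaller than ours for short windows. Theorem 4.1 removes the extra factor $\sqrt N$.

**Example 3 (other cost functions):**

Let $Q(\theta)=\sum_i\phi_i\big((x_i-\theta)^2\big)$. Assume that each $\phi_i$ is continuous, non-decreasing and concave on $[0,\infty)$, and differentiable on $(0,\infty)$ with $s\phi_i'(s)\le1$. Then, for $m\ge m_0$, the set of Theorem 4.1 satisfies
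$$\min_{\sigma\in\mathcal C_n}Q(\sigma)-\min_\theta Q(\theta)\le C/m^2. \tag{12}$$

To see this, take a global minimizer in $[x_1,x_N]$. We may assume that it is not in $G$, and translate it to $0$. Put $h_i=\phi_i'(x_i^2)$ and $H=\sum h_i$. Then $0\le h_i\le x_i^{-2}$ and $\sum h_ix_i=0$.

Under a shift by $\tau$, the $i$th term of $Q$ increases by at most $h_i(\tau^2-2\tau x_i)$, by concavity. It also increases by at most $2\log(1+|\tau|/|x_i|)$, by monotonicity and the derivative bound. These facts give (3) and (4), and Appendix A uses nothing more. The proof of Theorem 4.1, with (3) in place of Theorem 3.2, now gives (12).

The admissible costs, as functions of the residual $v$, include $\log(1+|v|/S_i)$, $v^2/(S_i^2+v^2)$ and $-\exp(-v^2/S_i^2)$. One set serves all of them, with an arbitrary scale for each sample.

## 6 Conclusion

This paper determined, up to absolute constants, the best worst-case accuracy of fixed point search when the initial values depend only on the samples. For $N\ge8$ and sufficiently large $m$, the optimal loss with $mN$ initial values and $L$ iterations is of order $(L+1)^{-1}m^{-2}+m^{-6}$. A constant multiple of $N$ well-placed points thus gives a bounded loss, whereas the $N$ samples can give a loss proportional to $N$.

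The constants in the construction are large and have not been optimized. The lower bound concerns worst-case samples and weights, and does not apply to initial values chosen after the weights are known.

## A Proof of Theorem 3.1

Normalize so that $\hat\theta=0$ and $\ell=1$, and write $h_i=h_i(0)$. Then $a\le\frac12$, every sample satisfies $|x_i|\ge a$, and
$$h_i\le x_i^{-2},\qquad\sum_ih_ix_i=0.$$
We must show that $\sum_i h_i\le Ca^{-3/2}$.

**Lemma A.1** *Let $u$ be an endpoint of a block of level $s$ and length $D$. If $|u|\le\min\{R_s,2D\}$, then the other endpoint has modulus greater than $2^{3s+3}$.*

**Proof:** Suppose that $2^{-j}D\le R_s$ for some $0\le j\le3s+4$, and take the least such $j$. Then $|u|\le2\cdot2^{-j}D$. This follows from the hypothesis if $j=0$, and from minimality if $j>0$.

The corresponding progression (6) therefore spans an interval containing $0$, and its step is less than $1$. One of its points must lie inside the cell of $0$, which is impossible. Hence $D>2^{3s+4}R_s$. The other endpoint has modulus at least $D-R_s>2^{3s+3}$. ∎

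**Crowded levels.** Let $I_s$ be the block of level $s$ whose endpoints lie on opposite sides of $0$. Write these endpoints as $-\alpha_s<0<\beta_s$. The blocks $I_s$ are nested, so $d_s=\min\{\alpha_s,\beta_s\}$ is non-decreasing. For $s<r$, the set $J_s=I_{s+1}\setminus I_s$ has $2^s$ indices. Its samples are either all at most $-\alpha_s$ or all at least $\beta_s$.

Call level $s$ *crowded on the left* if $\alpha_s<R_s$, and *crowded on the right* if $\beta_s<R_s$. Lemma A.1 has two consequences, which also hold with left and right interchanged.

(i) If level $s$ is crowded on the left, then $\beta_s>2^{3s+3}$. To see this, apply the lemma to $I_s$. In particular, neither level $s$ nor level $s+1$ is crowded on the right.

(ii) If level $s<r$ is crowded on the left and level $s+1$ is not crowded, then $d_{s+1}>2^{3s+3}$. Indeed, $\alpha_{s+1}\ge R_{s+1}>\alpha_s$. So $-\alpha_{s+1}$ and $-\alpha_s$ are the endpoints of a block of level $s$, of length
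$$D>(2^{3/4}-1)R_s>R_s/2.$$
The lemma gives $\alpha_{s+1}>2^{3s+3}$, and (i) gives the same bound for $\beta_{s+1}$.

A *run* is a maximal set $\{p,\dots,q-1\}\subset\{0,\dots,r-1\}$ of consecutive crowded levels. We call $p$ its *start* and $q$ its *end*. By (i), all levels of a run are crowded on the same side. By (ii),
$$q=r\quad\text{or}\quad d_q>2^{3q}. \tag{13}$$
Put $E_q=\sum_{i\in I_q}h_ix_i$. Let $X$ be the largest $|E_q|$ over the ends of runs, with $X=0$ if there are no runs. Note that $E_r=0$.

**Contribution of an uncrowded level.** If level $s<r$ is not crowded, then
$$\sum_{i\in J_s}h_i\le\frac{2^s}{d_s^2}\le2^{-s/2},\qquad\sum_{i\in J_s}h_i|x_i|\le\frac{2^s}{d_s}\le2^{s/4}. \tag{14}$$
If level $0$ is not crowded, the two samples of $I_0$ contribute at most $2$ to $\sum h_i$.

**Contribution of a run.** Consider a run with start $p$ and end $q$, crowded on the left. The other case is symmetric. Let $V=I_q\setminus I_{q'}$, where $q'$ is the end of the preceding run. For the first run, let $V=I_q$. In both cases,
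$$\Big|\sum_{i\in V}h_ix_i\Big|\le2X.$$

We bound the positive terms $h_ix_i$ with $i\in V$. They are of three kinds.

- Those in $J_s$ for an uncrowded level $s<p$ sum to at most $2^{s/4}$, by (14).
- Those in $J_s$ with $p\le s<q$ sum to at most $2^s/\beta_s\le4^{-s}$, by (i).
- For the first run only, there is the right endpoint of $I_0$. Level $0$ is then not crowded on the right, so $\beta_0\ge1$ and this term is at most $1$.

The positive terms thus total at most $C2^{p/4}$. Therefore
$$\sum_{i\in V}h_i|x_i|\le C2^{p/4}+2X.$$

If $p\ge1$, level $p-1$ is not crowded, so the samples of $I_q\setminus I_p\subset V$ have modulus at least $d_p\ge R_{p-1}$. If $p=0$, we use $|x_i|\ge a$ instead. This gives
$$\sum_{i\in I_q\setminus I_p}h_i\le C(1+X)2^{-p/2}\quad(p\ge1),\qquad\sum_{i\in I_q}h_i\le\frac{C(1+X)}{a}\quad(p=0). \tag{15}$$

Every sample has now been counted. Summing (14) and (15), we obtain
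$$\sum_ih_i\le C(1+X)/a. \tag{16}$$

**Bound on $X$.** Let $q<r$ be the end of a run. By (13), $d_q>2^{3q}$. An uncrowded level $s\ge q$ therefore contributes at most $\min\{2^{s-6q},2^{-s/2}\}$ to $\sum h_i$. Splitting the sum at $s=4q$ shows that these contributions total at most $C4^{-q}$.

A later run has a start $p$ with $R_p>d_p\ge d_q>2^{3q}$, so $p>4q$. By (15), the later runs contribute at most $C(1+X)4^{-q}$ in total. Hence
$$\sum_{i\notin I_q}h_i\le C_1(1+X)4^{-q}.$$

Apply (4) with $A=I_q$, which has $2^q+1$ elements, and with $t=4^q/C_1$. The result is
$$|E_q|\le\tfrac12(1+X)+2\sqrt{C_1/a}.$$
This also holds for $q=r$. Taking the maximum over the ends of runs gives $X\le1+4\sqrt{C_1/a}$. Substitution in (16) proves the theorem. ∎

## B Proof of Theorem 4.2

We construct eight samples for which the weights can create a shallow well at any location in a fixed interval. We then place the well where no initial value reaches it.

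**A family of objective functions.** For $j=1,\dots,8$, put
$$\varphi_j=\frac{(2j-1)\pi}{16},\qquad\xi_j=\cos\varphi_j,\qquad S_j^0=\sin\varphi_j.$$
Let $Q_S$ and $T_S$ denote the objective and the mapping for samples $\xi_j$ and scales $S=(S_j)$. The numbers $\xi_j\pm\mathrm iS_j^0$ are the roots of $z^{16}+1$. Thus
$$Q_{S^0}(\theta)=\log(1+\theta^{16})+\text{constant}.$$

For $k\ge1$, the coefficient of $\theta^k$ in the Taylor series of $Q_S$ at $0$ is
$$-\frac2k\sum_j\operatorname{Re}\,(\xi_j+\mathrm iS_j)^{-k}.$$
Its derivative with respect to $S_j$ at $S^0$ is $2\sin((k+1)\varphi_j)$. For $k=1,\dots,6$, these derivatives form a matrix of rank six. Indeed, a non-zero sine polynomial of degree at most seven has at most six zeros in $(0,\pi)$.

The implicit function theorem, with two of the scales held fixed, now gives a smooth function $S(\mu,y)$ near $(0,0)\in\mathbb R\times\mathbb R^6$ such that $S(0,0)=S^0$ and
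$$Q^{(k)}_{S(\mu,y)}(\mu)/k!=y_k,\qquad k=1,\dots,6.$$
The first seven derivatives of $Q_{S^0}$ vanish at $0$, so $\partial_\mu S(0,0)=0$.

From now on, $Q$, $H$ and $T$ correspond to $S(\mu,y)$. Write
$$f(v)=Q(\mu+v)-Q(\mu),\qquad P(v)=\sum_{k=1}^6y_kv^k.$$
There are constants $0<v_2\le v_1<\frac12$ and $B\ge1$, and a closed ball $\mathcal U$ about $(0,0)$, such that the following hold for $(\mu,y)\in\mathcal U$.

- **(B1)** $H\ge1$ on $[-1,1]$.
- **(B2)** $T$ is increasing on $[-v_1,v_1]$. Also $T\ge v_2$ on $[v_1,1]$, and $T\le-v_2$ on $[-1,-v_1]$.
- **(B3)** $|\partial_\mu T(\sigma)|\le\frac12$ for every real $\sigma$, and $|T(\sigma)|\le B/|\sigma|$ for $|\sigma|\ge1$.
- **(B4)** $|f(v)-P(v)|\le B|v|^7$ and $|f'(v)-P'(v)|\le Bv^6$ for $|v|\le2$.

To verify these, note that at $S^0$ we have $H\ge2$ on $[-1,1]$ and $T'(0)=1$. Pairing $\xi_j$ with $\xi_{9-j}=-\xi_j$ shows that $T_{S^0}(\theta)$ has the sign of $\theta$. Continuity and compactness give (B1) and (B2).

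Multiplying the numerator and denominator in (1) by $\sigma^2$ shows that $T_S(\sigma)$ is smooth in $(S,1/\sigma)$ at $\sigma=\infty$. Its value there is $\frac18\sum\xi_j=0$. In particular, $\partial_ST_S(\sigma)$ is bounded uniformly in $\sigma$. Together with $\partial_\mu S(0,0)=0$, this gives (B3). Finally, (B4) is Taylor's theorem.

**Choice of constants.** Consider $\mu=0$ and $y=y^b=(0,0,0,0,0,b)$, with $b>0$ small. The function $f(v)-\log(1+v^{16})$ has sixth-order Taylor polynomial $bv^6$. Its seventh derivative is $O(b)$ on $[-1,1]$, by smooth dependence on $b$. Thus, with $B'\ge1$ independent of $b$,
$$f(v)\ge\log(1+v^{16})+bv^6-B'b|v|^7,\qquad|v|\le1.$$
The right side is positive for $0<|v|\le1/B'$. For small $b$, it is also positive for $1/B'\le|v|\le1$. Fix such a $b\le1/14$, with $(0,y^b)$ in the interior of $\mathcal U$.

Put $v_0=\min\{v_2/2,\ b/(18B)\}$. By continuity, there are $\eta>0$ and a neighborhood $\mathcal V\subset\mathcal U$ of $(0,y^b)$ on which
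$$Q(\theta)-Q(\mu)\ge\eta\qquad\text{whenever }\theta\in[-1,1]\text{ and }|\theta-\mu|\ge v_0. \tag{17}$$

We use locations $\mu\in[\mu_1,2\mu_1]$, a width $\delta=\delta_1/m$, and the polynomial
$$P(v)=\begin{cases}b\,\big(v^6-4\delta^2v^4+\tfrac92\delta^4v^2\big),&L+1>\delta^{-4}\quad\text{(Case I)},\\[4pt] bv^6+\dfrac{\kappa v^2}{L+1},&L+1\le\delta^{-4}\quad\text{(Case II)}.\end{cases}$$
Here $\mu_1\le v_0/2$, $\kappa\le1/4$ and $\delta_1\le\mu_1/100$ are positive absolute constants, small enough that all these pairs $(\mu,y)$ lie in $\mathcal V$.

In both cases $P(v)\ge bv^6/9$. By (B4) and the choice of $v_0$,
$$f(v)\ge P(v)/2,\qquad|v|\le v_0. \tag{18}$$

**Iterates that start outside the well.** Let $0<\rho\le\delta$. If $\theta\in[-1,1]$ and $|\theta-\mu|\ge\rho$, then (B2) and the inequality $v_2-2\mu_1\ge\delta$ give
$$|T(\theta)-\mu|\ge\min\{T(\mu+\rho)-\mu,\ \mu-T(\mu-\rho),\ \delta\}. \tag{19}$$
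Take any $\theta\in[-1,1]$ with $|\theta-\mu|\ge\delta$. All its iterates lie in $[-1,1]$.

**Case I:** We have $P'(\pm\delta)=\mp b\delta^5$. By (B4), $f'(\delta)<0<f'(-\delta)$. Hence $T(\mu+\delta)>\mu+\delta$ and $T(\mu-\delta)<\mu-\delta$. By (19), every iterate of $\theta$ stays at distance at least $\delta$ from $\mu$. By (17) and (18), its objective value exceeds $Q(\mu)$ by at least $\min\{\eta,\ b\delta^6/18\}$.

**Case II:** For $|v|\le\delta$, (B4) gives
$$|f'(v)|\le\Big(\frac{2\kappa}{L+1}+7b\delta^4\Big)|v|\le\frac{|v|}{L+1}.$$
By (1) and (B1), the right side of (19) is at least $\big(1-\frac1{2(L+1)}\big)\rho$. After $L$ steps, the distance from $\mu$ is therefore at least
$$\Big(1-\frac1{2(L+1)}\Big)^L\delta\ge\frac\delta2.$$
By (17) and (18), the objective value exceeds $Q(\mu)$ by at least $\min\{\eta,\ \kappa\delta^2/(8(L+1))\}$.

In each case, the power of $\delta$ obtained is the larger of $\delta^6$ and $\delta^2/(L+1)$. Since $\delta=\delta_1/m$, there is an absolute $c>0$ such that
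$$Q\big(T^{(L)}(\theta)\big)-Q(\mu)\ge c\left[\frac1{(L+1)m^2}+\frac1{m^6}\right]. \tag{20}$$
For $L=\infty$, the left side is understood as a limit.

**Placing the well.** Put $W=2B/\mu_1$. Take the samples
$$3Wk+\xi_j,\qquad1\le k\le\lfloor N/8\rfloor,\quad1\le j\le8,$$
and place any remaining samples arbitrarily. This vector does not depend on $m$ or $L$.

Let $|\mathcal C|\le mN$. The intervals $[3Wk-W,\,3Wk+W]$ are disjoint, so one of them contains at most $mN/\lfloor N/8\rfloor\le15m$ points of $\mathcal C$. Translate its center to $0$. Give its eight samples the weights $w_j=S_j(\mu,y)^{-2}$, with $K=1$, and give all other samples weight zero. The vector $y$ is determined by $m$ and $L$. It remains to choose $\mu\in[\mu_1,2\mu_1]$.

If $|\sigma|>W$, then (B3) gives $|T(\sigma)|\le\mu_1/2$. Thus $|T(\sigma)-\mu|\ge\delta$ for every permitted $\mu$.

For each of the at most $15m$ other points $\sigma\in\mathcal C$, the function $\mu\mapsto\mu-T(\sigma)$ has derivative at least $\frac12$, by (B3). The values of $\mu$ with $|T(\sigma)-\mu|<\delta$ therefore form a set of length at most $4\delta$. These sets have total length at most $60m\delta=60\delta_1<\mu_1$.

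Consequently, some $\mu$ satisfies $|T(\sigma)-\mu|\ge\delta$ for all $\sigma\in\mathcal C$. Since $T(\sigma)\in[-1,1]$, (20) applies with $\theta=T(\sigma)$. Finally,
$$Q\big(T^{(L)}(\sigma)\big)\ge Q\big(T^{(L)}(T(\sigma))\big)\qquad\text{and}\qquad Q(\hat\theta)\le Q(\mu).$$
This proves the theorem. ∎
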